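# Generic Hölder exponents for polynomial mathematical programs with equilibrium constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which Hölder exponents govern the $\epsilon$-relaxation of a polynomial mathematical program with equilibrium constraints when its coefficients are generic. In every dimension and degree, the relaxed feasible set lies within $O(\epsilon^{1/3})$ of the exact one, and the exponent $1/3$ is optimal. The optimal value is either unchanged or moves with exponent exactly $1/2$ or exactly $1$. No convexity, constraint qualification or continuity of the lower-level value function is assumed.

## 1. Introduction

A mathematical program with equilibrium constraints (MPEC) minimizes an objective over pairs $(x,y)$ in which $y$ solves an equilibrium problem parametrized by $x$. Bilevel programs and programs constrained by variational inequalities are the standard instances. The equilibrium constraint has no strictly feasible point, so numerical methods often relax it by a tolerance $\epsilon$. The effect of this relaxation is measured by Hölder exponents.

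Fix nonempty compact semi-algebraic sets $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$, put $\Omega:=X\times Y$, and fix integers $r,s\ge0$ and $d\ge2$. A *datum* is a tuple
$$D=(f,g_1,\dots,g_r,h_1,\dots,h_s,\varphi)$$
of polynomials of degree at most $d$, where $f,g_i,h_j\in\mathbb R[x,y]$ and $\varphi\in\mathbb R[x,y,v]$ satisfies the equilibrium identity $\varphi(x,y,y)=0$. Put
$$B(x):=\{v\in Y: h_j(x,v)\ge0,\ j=1,\dots,s\},\qquad J(x,y):=\inf_{v\in B(x)}\varphi(x,y,v).$$
For $\epsilon\ge0$ consider the problem
$$\mathrm{val}(\mathrm P_\epsilon):=\inf_{z=(x,y)\in\Omega} f(z)\quad\text{s.t.}\quad g_i(z)\ge-\epsilon,\ \ h_j(z)\ge-\epsilon,\ \ J(z)\ge-\epsilon,\tag{P$_\epsilon$}$$
and denote its feasible set by $F_\epsilon(D)$. The MPEC itself is $(\mathrm P_0)$, and its value is denoted by $f_*$.

Jiao, Lee and Phạm [1] solve $(\mathrm P_\epsilon)$ by semidefinite relaxations. When $J$ is continuous, they show that
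$$\mathrm{val}(\mathrm P_\epsilon)=f_*+c\epsilon^q+o(\epsilon^q)$$
for some $c\le0$ and some unspecified rational $q>0$. This exponent can be very small. For $Y=[-1,1]^m$, $f=y_1$ and the lower-level objective $v_m^2+\sum_{i<m}(v_{i+1}-v_i^2)^2$, it equals $2^{-m}$.

Our question is: **which exponents survive a perturbation of the coefficients?** For ordinary polynomial inequalities, Sard's theorem gives linear bounds for generic data, because relaxing a constraint amounts to changing its constant term (compare [2]). This argument fails here, since adding a constant to $\varphi$ destroys the equilibrium identity. Moreover, when $n$ and $d$ are large, generic data contain highly degenerate lower-level problems.

Let $\mathcal D$ be either the vector space of all data, or the subspace of *bilevel* data, for which $\varphi=G(x,v)-G(x,y)$. We prove the following for generic feasible $D\in\mathcal D$.

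- **(i)** Every point of $F_\epsilon(D)$ is within $C\epsilon^{1/3}$ of $F_0(D)$. There are open sets of data on which no larger exponent works.
- **(ii)** The bound improves to $C\epsilon^{1/2}$ at points where $y$ stays away from the boundary of $B(x)$.
- **(iii)** Either $\mathrm{val}(\mathrm P_\epsilon)=f_*$ for small $\epsilon$, or the expansion above holds with $c<0$ and $q\in\{1/2,1\}$. The minimizers converge at rate $O(\epsilon^q)$. All three cases occur on open sets of data.

The gap in (iii) holds however singular $X$ and $Y$ are. It is not a formal consequence of genericity: among variational inequalities, every rational $q\in(1/2,1)$ occurs on an open set of data for a suitable convex $Y$.

Error bounds for analytic MPECs with an unspecified exponent go back to Luo, Pang, Ralph and Wu [3]. The explicit exponents available for general polynomial data [4, 5, 6] deteriorate at least exponentially with the dimension. Ye, Zhu and Zhu [7] obtained the exponent $1/2$ for strongly monotone variational inequalities. The closest genericity results we know are those of Jongen and Shikhman [8], on the structure of the bilevel feasible set, and of Ke, Yao, Ye and Zhang [9], on partial calmness of a combined reformulation. Both treat smooth data with $n=1$ and rest on a classification of lower-level singularities. Our proofs need no such classification.

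Section 2 recalls two theorems of semi-algebraic geometry. Section 3 contains the results, their proofs and the examples, and Section 4 concludes.

## 2. Preliminaries

We write $\mathbb B(y,\tau)$ for an open Euclidean ball and $\mathbb R[v]_d$ for the polynomials in $v$ of degree at most $d$. The letter $C$ denotes positive constants that may depend on $D$, but not on $\epsilon$ or on the point considered.

A property is *generic* if it holds outside a nowhere dense semi-algebraic set. Sets defined by first-order formulas from semi-algebraic sets are semi-algebraic, and a semi-algebraic set with empty interior is nowhere dense and has measure zero [10].

**Theorem 2.1** (Daniilidis–Pang [11, Section 4.3]). *Let $S$ be a semi-algebraic set-valued map on an open set $U\subset\mathbb R^N$, whose values are nonempty closed subsets of a fixed compact set. Then $S$ is Lipschitz for the Hausdorff distance near a generic point of $U$.*

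**Theorem 2.2** (Pawłucki [12]). *Let $U\subset\mathbb R^N$ be open and let $V:U\times(0,1)\to\mathbb R$ be semi-algebraic and bounded on bounded sets. For generic $a\in U$ there is an integer $k\ge1$ such that $(a',t)\mapsto V(a',t^k)$, $t>0$, extends analytically to a neighborhood of $(a,0)$.*

Theorem 2.2 is usually stated for analytic $V$. This makes no difference, because the closure of the non-analytic locus of $V$ meets $U\times\{0\}$ in a set of dimension less than $N$.

## 3. The main results

Write $V(D,\epsilon):=\mathrm{val}(\mathrm P_\epsilon)$ and $V_0(D):=V(D,0)$. The components of a datum $D'$ are denoted by $f',g_i',h_j',\varphi'$.

Since $F_\epsilon(D)$ need not be closed, we also use the compact set $K_\epsilon(D)\supset F_\epsilon(D)$. It consists of the points $z=(x,y)\in\Omega$ such that $g_i(z)\ge-\epsilon$, $h_j(z)\ge-\epsilon$ and
$$\varphi(z,v)\ge-\epsilon\quad\text{whenever } v\in Y\text{ and } h_j(x,v)>0\text{ for all }j.$$

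We perturb data in two ways. For $w\in\mathbb R^m$, let
$$T_wD:=\big(f(x,y-w),\ (g_i(x,y-w))_i,\ (h_j(x,y))_j,\ \varphi(x,y-w,v)-\varphi(x,y-w,y)\big).$$
For $a\in\mathbb R$ and $P=(P_0,\dots,P_s)\in\mathbb R[v]_d^{s+1}$, let
$$E(a,P):=\big(0,\ (a)_i,\ (-P_j(y))_{j\ge1},\ P_0(v)-P_0(y)\big).$$
Both belong to $\mathcal D$. The datum $T_wD$ is polynomial in $w$, and $T_0D=D$. We denote by $e_0,\dots,e_s$ the standard basis of $\mathbb R^{s+1}$ and by $\mathbf 1$ its sum.

The first lemma turns an approximate equilibrium into an exact equilibrium of a nearby datum. It is in the spirit of the Borwein–Preiss variational principle [13], but it perturbs the constraints as well as the objective.

**Lemma 3.1.** *Let $\bar z=(\bar x,\bar y)\in K_\epsilon(D)$, and let $p\in\mathbb R[v]_d$ satisfy $p(\bar y)=0$. Then there is $u\in Y$ with $p(u)\le\epsilon$ such that the datum*
$$D':=T_{u-\bar y}D+E\big(\epsilon,(p-\epsilon)\mathbf 1\big)$$
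*satisfies $(\bar x,u)\in F_0(D')$ and $f'(\bar x,u)=f(\bar z)$.*

*Proof.* The compact set $B':=\{v\in Y:h_j(\bar x,v)+\epsilon-p(v)\ge0\ \forall j\}$ contains $\bar y$. Let $u$ minimize $\varphi(\bar z,\cdot)+p$ over $B'$. The minimum is at most $0$, the value at $\bar y$.

If $p(u)>\epsilon$, then $h_j(\bar x,u)>0$ for all $j$. Hence $\varphi(\bar z,u)\ge-\epsilon$ and the minimum is positive, a contradiction. So $p(u)\le\epsilon$.

The lower-level feasible set of $D'$ at $\bar x$ is $B'$, and for $v\in B'$,
$$\varphi'(\bar x,u,v)=[\varphi(\bar z,v)+p(v)]-[\varphi(\bar z,u)+p(u)]\ge0.$$
Finally, $g_i'(\bar x,u)=g_i(\bar z)+\epsilon\ge0$ and $f'(\bar x,u)=f(\bar z)$. ∎

### 3.1. The distance to the feasible set

Let $\mathcal U$ be the set of data near which $F_0$ is nonempty and $\mathrm{cl}\,F_0$ is Lipschitz for the Hausdorff distance. This set is open and semi-algebraic. By Theorem 2.1, it contains every feasible datum outside a nowhere dense semi-algebraic set.

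**Theorem 3.1.** *Let $D\in\mathcal U$. Then the following statements hold for all $\epsilon\ge0$.*

*(i) $\mathrm{dist}(z,F_0(D))\le C\epsilon^{1/3}$ for all $z\in K_\epsilon(D)$. In particular, $K_0(D)=\mathrm{cl}\,F_0(D)$ and $V(D,\epsilon)\to V_0(D)$ as $\epsilon\to0$.*

*(ii) For each $\tau>0$ there is $C_\tau$ such that $\mathrm{dist}(z,F_0(D))\le C_\tau\epsilon^{1/2}$ for all $z=(x,y)\in F_\epsilon(D)$ with $\mathbb B(y,\tau)\subset B(x)$.*

*Proof.* Since $\Omega$ is bounded and the sets increase with $\epsilon$, it suffices to treat small $\epsilon>0$.

(i) Let $\bar z\in K_\epsilon(D)$, and apply Lemma 3.1 with $p(v)=\epsilon^{1/3}|v-\bar y|^2$. Then $|u-\bar y|\le\epsilon^{1/3}$, and so $\|D'-D\|\le C\epsilon^{1/3}$. Since $(\bar x,u)\in F_0(D')$, the Lipschitz property gives the claim.

(ii) We use a square-root decomposition, as in the work of Fefferman and Phong [14]. Here constants may depend on $\tau$. Let $\bar z=(\bar x,\bar y)$ be as in the statement, and put $b:=\nabla_v\varphi(\bar z,\bar y)$.

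For a unit vector $\omega\in\mathbb R^m$, the polynomial $\pi(t):=\epsilon+\varphi(\bar z,\bar y+t\omega)$ is nonnegative and uniformly bounded on $[-\tau,\tau]$. By the Fejér–Riesz theorem, $\pi(\tau\sin\theta)$ is the squared modulus of a complex trigonometric polynomial of degree at most $d$. By Bernstein's inequality, we can therefore write $\pi=|\xi|^2$ on $[-\tau/2,\tau/2]$ with $|\xi'|,|\xi''|\le C$.

Since $|\xi(0)|=\sqrt\epsilon$, we get $|\langle b,\omega\rangle|=|\pi'(0)|\le C\sqrt\epsilon$. For $|t|\le\tau/2$ we also get
$$\pi(t)\ge\epsilon+2\,\mathrm{Re}\,\overline{\xi(0)}\big(\xi(t)-\xi(0)\big)\ge\epsilon+t\langle b,\omega\rangle-C\sqrt\epsilon\,t^2.$$
Put
$$p(v):=-\langle b,v-\bar y\rangle+C'\sqrt\epsilon\,|v-\bar y|^2.$$
If $C'$ is a large constant, then $\varphi(\bar z,\cdot)+p\ge0$ on $B(\bar x)$. For $|v-\bar y|\le\tau/2$ this is the inequality just proved. For other $v$ it follows from $\varphi(\bar z,v)\ge-\epsilon$ and $|b|\le C\sqrt\epsilon$.

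Thus $\bar z\in F_0(D+E(\epsilon,pe_0))$, and $\|E(\epsilon,pe_0)\|\le C\sqrt\epsilon$. The Lipschitz property finishes the proof. ∎

**Example 3.1** (the exponent $1/3$ is optimal). Let $n\ge2$, $d\ge3$, $X=[-1,1]^n$ and $Y=[0,1]^m$. Let $D^0$ be a bilevel datum with $g_i=h_j=1$ and
$$G(x,v)=v_1^3+x_1v_1^2+x_2v_1+v_2+\dots+v_m.$$
Take any $D\in\mathcal D$ close to $D^0$. Then $B(x)=Y$, and $D$ is feasible: take $x=(0,1,0,\dots,0)$ and $y=0$. Put
$$a(z):=\partial_{v_1}\varphi(z,y),\qquad b(z):=\tfrac12\partial^2_{v_1}\varphi(z,y).$$
For $D^0$ these functions are $3y_1^2+2x_1y_1+x_2$ and $3y_1+x_1$. By the implicit function theorem, for each small $t>0$ there is a point $z_t\in\Omega$ with
$$y=(t,0,\dots,0),\qquad a(z_t)=0,\qquad b(z_t)=-t.$$

Since $\partial_{v_i}\varphi>0$ for $i\ge2$, the minimum defining $J(z_t)$ is attained with $v_2=\dots=v_m=0$. On that edge, Taylor's formula gives
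$$\varphi(z_t,v)=-t(v_1-t)^2+\gamma\,(v_1-t)^3,\qquad \gamma=\gamma(t,v_1)\in[1/2,2].$$
As $v_1\ge0$, this is at least $-3t^3$. So $z_t\in F_{3t^3}(D)$.

On the other hand, by the second-order necessary condition, every point of $F_0(D)$ has $y_1\in\{0,1\}$ or $b\ge0$. Since $b$ is Lipschitz, $\mathrm{dist}(z_t,F_0(D))\ge t/C$. No exponent larger than $1/3$ is therefore valid for any $D$ near $D^0$.

### 3.2. The exponent of the optimal value

We first expand $V$ jointly in the datum and in $\epsilon$.

**Lemma 3.2.** *Every $D$ in a dense subset of $\mathcal U$ has a neighborhood $U\subset\mathcal U$ such that the following statements hold for some $\epsilon_0>0$.*

*(i) $V_0$ is analytic on $U$. On $U\times[0,\epsilon_0)$, either $V=V_0$, or*
$$V(D',\epsilon)=V_0(D')+\epsilon^qH(D',\epsilon^{1/k}),\tag{1}$$
*where $k\in\mathbb N$, $q>0$ is rational, $H$ is analytic, and $c:=H(D,0)<0$.*

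*(ii) For $(D',\epsilon)\in U\times[0,\epsilon_0)$, we have $V(D',\epsilon)=\min_{K_\epsilon(D')}f'$. The minimizer $z(D',\epsilon)$ is unique, and it equals the gradient of $V$ with respect to the linear coefficients of $f'$.*

*Proof.* (i) By Theorem 2.2, near a generic datum $V$ is a convergent series in $\epsilon^{1/k}$ with analytic coefficients. Its constant term is $V_0$ by Theorem 3.1(i). If some other coefficient is not identically zero, take the first such coefficient. It is nonzero on a dense set, and there it is negative because $V$ is nonincreasing in $\epsilon$.

(ii) For $\epsilon=0$, the first assertion follows from Theorem 3.1(i). For $\epsilon>0$, it follows from the continuity of $V$ and the inclusions
$$F_\epsilon(D')\subset K_\epsilon(D')\subset F_{\epsilon+\eta}\big(D'+E(0,\eta\mathbf 1)\big),\qquad\eta>0.$$
Let $z$ be a minimizer. Adding a linear form $\langle a,\cdot\rangle$ to $f'$ produces a value at most $V(D',\epsilon)+\langle a,z\rangle$, with equality at $a=0$. Differentiating at $a=0$ identifies $z$ with the gradient. ∎

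In the next two lemmas we fix such a $D$, assume that (1) holds, and write $z_\epsilon=(x_\epsilon,y_\epsilon):=z(D,\epsilon)$. Call a function of $\epsilon$ *steady* if it equals a constant plus $O(\epsilon^q)$ as $\epsilon\to0$. Sums and products of steady functions are steady. By Lemma 3.2,
$$\nabla_DV,\ \ z_\epsilon,\ \ \nabla_Dz\ \text{ are steady},\qquad\partial_\epsilon V\sim cq\,\epsilon^{q-1},\qquad\partial_\epsilon z=O(\epsilon^{q-1}).\tag{2}$$

**Lemma 3.3.** *There are $\delta>0$ and a polynomial $\psi(w)=\langle\ell,w\rangle+M|w|^2$ such that*
$$V_0(T_wD+E)\ge f_*-\psi(w)-M\|E\|\qquad\text{for } |w|\le\delta,\ E\in\mathcal D,\ \|E\|\le\delta.\tag{3}$$
*Moreover, $q\ge1/2$.*

*Proof.* Inequality (3) is Taylor's formula for $V_0$. Increase $M$ so that $M\delta\ge2|\ell|$. Then $\psi(w)\ge M\delta^2/2$ whenever $|w|>\delta$.

Let $\bar z\in F_\epsilon(D)$, and apply Lemma 3.1 with $p(v)=\sqrt\epsilon\,\psi(v-\bar y)$. The vector $w=u-\bar y$ satisfies $\psi(w)\le\sqrt\epsilon$, so $|w|\le\delta$ for small $\epsilon$. By (3),
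$$f(\bar z)\ge V_0(D')\ge f_*-C\sqrt\epsilon.\qquad∎$$

Next we construct Lagrange multipliers for the equilibrium constraint. Differentiating $V$ controls only their moments of order at most $d$, but we need all moments. We obtain them from the fact that the terms of $\varphi$ and $h_j$ of degree $d$ in $v$ do not depend on $z$. The resulting recursion resembles a flat extension of a moment sequence [15].

**Lemma 3.4.** *Suppose $q\ne1$. For each small $\epsilon>0$ there are nonnegative measures $\nu_0,\dots,\nu_s$ on $Y$, with sum $\nu$, having the following properties.*

*(i) The support of $\nu$ has at most $N:=(d(s+1))^m$ points. Each such point $u$ satisfies $\varphi(z_\epsilon,u)\le-\epsilon$ and $h_j(x_\epsilon,u)\ge0$ for all $j$.*

*(ii) The moment $\int(v-y_\epsilon)^\beta\,d\nu_j$ is steady for every $j$ and every multi-index $\beta\ne0$.*

*(iii) $\nu(Y)=-\partial_\epsilon V+O(1)$.*

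*(iv) If $q>1$, then $\nu_0(Y)=-\partial_\epsilon V$, and $\nu_0(\{u\})\le C\epsilon^{q-1}\nu(\{u\})$ for all $u$.*

*Proof.* For $(D',\epsilon')\in U\times(0,\epsilon_0)$, let $(x',y')=z(D',\epsilon')$ and
$$\sigma(D',\epsilon'):=\big(\varphi'(x',y',\cdot)+\epsilon',\ -h_1'(x',\cdot),\dots,-h_s'(x',\cdot)\big)\in\mathbb R[v]_d^{s+1}.$$
This map is analytic. By the definition of $K_{\epsilon'}(D')$,
$$\max_j\sigma_j(D',\epsilon')(v)\ge0\qquad\text{for all }v\in Y.\tag{4}$$
Fix $\epsilon$ and write $\sigma=\sigma(D,\epsilon)$. Let $\mathcal T$ be the image of the differential of $\sigma(\cdot,\cdot)$ at $(D,\epsilon)$, and let $\mathcal M$ be the $\mathbb R[v]$-module generated by $\mathcal T$. Define the compact set
$$I:=\{(j,v): v\in Y,\ \sigma_j(v)=\max_i\sigma_i(v)=0\}.$$

*Step 1: a linear functional.* For $P\in\mathbb R[v]_d^{s+1}$, put
$$D_t:=D+tE(-P_0(y_\epsilon),P),\qquad\epsilon_t:=\epsilon+tP_0(y_\epsilon),\qquad\Lambda(P):=-\frac{d}{dt}\Big|_{t=0}V(D_t,\epsilon_t).$$
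Keep the point $z_\epsilon$ fixed along this path. Then:

- $f$ and the slacks $g_i+\epsilon$ do not change;
- $\sigma$ becomes $\sigma+tP$;
- the slack $h_j+\epsilon$ changes by $t(P_0-P_j)(y_\epsilon)$.

If $q<1$, let $\mathcal Q$ be the space of those $P$ with $P_0(y_\epsilon)=\dots=P_s(y_\epsilon)$. If $q>1$, let $\mathcal Q:=\mathbb R[v]_d^{s+1}$. In the latter case $z_\epsilon-z_0=o(\epsilon)$ and $z_0\in K_0(D)$, so the slacks $g_i(z_\epsilon)+\epsilon$ and $h_j(z_\epsilon)+\epsilon$ are positive. In both cases, for $P\in\mathcal Q$ these slacks stay nonnegative for small $t$.

*Step 2: positivity.* We claim that $\Lambda(P)\ge0$ whenever $P\in\mathcal Q$, $R\in\mathcal M$, and $(P+R)_j(v)>0$ for all $(j,v)\in I$.

It suffices to show that $\max_j(\sigma+tP)_j\ge0$ on $Y$ for small $t>0$. Indeed, then $z_\epsilon\in K_{\epsilon_t}(D_t)$, and so $V(D_t,\epsilon_t)\le V(D,\epsilon)$.

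Write $R=\sum_l\rho_l\,d\sigma[\theta_l]$, with polynomials $\rho_l$ and directions $\theta_l\in\mathcal D\times\mathbb R$. For each $v\in Y$, apply (4) at the point $v$ with the parameter $(D,\epsilon)-t\sum_l\rho_l(v)\theta_l$. This gives
$$\max_j(\sigma-tR)_j(v)\ge-C_\epsilon t^2\qquad\text{uniformly in }v\in Y.$$
Suppose that $\max_j(\sigma+t_kP)_j(v_k)<0$ for some $t_k\downarrow0$ and $v_k\to\bar v$ in $Y$. Along a subsequence, a single index $j$ satisfies $(\sigma-t_kR)_j(v_k)\ge-C_\epsilon t_k^2$. Passing to the limit in both inequalities gives $(j,\bar v)\in I$. Subtracting them gives $(P+R)_j(v_k)<C_\epsilon t_k$, and hence $(P+R)_j(\bar v)\le0$. This contradiction proves the claim.

Since $\mathbf 1\in\mathcal Q$, it follows that $(P+R)|_I\mapsto\Lambda(P)$ is a well-defined positive functional on a subspace of $C(I)$ containing the constants. By the Hahn–Banach and Riesz theorems, it is represented by a nonnegative measure on $I$. (If $I=\emptyset$, then $\Lambda=0$ on $\mathcal Q$, and we take the zero measure.) Its components $\nu_j$ satisfy
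$$\sum_j\int P_j\,d\nu_j=\Lambda(P)\quad(P\in\mathcal Q),\qquad\sum_j\int R_j\,d\nu_j=0\quad(R\in\mathcal M).\tag{5}$$
Let $\kappa_j:=d\nu_j/d\nu$, so that $\sum_j\kappa_j=1$. Since $\mathcal M$ is a module and polynomials are dense in $C(Y)$,
$$\sum_j\kappa_j(v)R_j(v)=0\quad\text{for }\nu\text{-almost every }v,\text{ for each }R\in\mathcal T.\tag{6}$$

*Step 3: relations of top degree.* For $|\alpha|=d$ and $0\le j\le s$, let $R^{\alpha,j}\in\mathcal T$ be the derivative of $\sigma$ in the direction $(E(0,v^\alpha e_j),0)$. The derivatives of $\varphi(z,v)$ and $h_j(x,v)$ with respect to $z$ have degree at most $d-1$ in $v$. Hence
$$R^{\alpha,j}=(v-y_\epsilon)^\alpha e_j+\sum_{i=0}^s\ \sum_{|\beta|<d}r^{\alpha,j}_{\beta,i}\,(v-y_\epsilon)^\beta e_i,\tag{7}$$
and the coefficients $r^{\alpha,j}_{\beta,i}$ are steady by (2).

*Proof of (i).* Take $v^\alpha=v_i^d$. By (6), the square matrix with rows $R^{\alpha,0}(v),\dots,R^{\alpha,s}(v)$ is singular $\nu$-almost everywhere. Its determinant is $v_i^{d(s+1)}$ plus terms of lower total degree. These $m$ determinants have at most $N$ common zeros, because the quotient algebra is spanned by the monomials with all exponents below $d(s+1)$. The inequalities in (i) hold by the definition of $I$.

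*Proof of (ii).* For $1\le|\beta|\le d$, the vector $P=(v-y_\epsilon)^\beta e_j$ lies in $\mathcal Q$. The corresponding moment equals $-\nabla_DV[E(0,P)]$, which is steady.

For higher orders, multiply (7) by $(v-y_\epsilon)^\gamma$ with $\gamma\ne0$ and use (5). This expresses each moment of order greater than $d$ as a combination, with steady coefficients, of moments of smaller positive order. Induction proves (ii).

*Proof of (iii).* Take $P=\mathbf 1$ in (5) and use (2).

*Proof of (iv).* Since the slacks $g_i(z_\epsilon)+\epsilon$ are positive, $z_\epsilon$ stays feasible under small changes of the $g_i$ of either sign. So the derivative of $V$ with respect to the $g_i$ vanishes. Taking $P=e_0$ in (5) then gives $\nu_0(Y)=-\partial_\epsilon V$.

By (2), the element $\partial_\epsilon\sigma\in\mathcal T$ equals $e_0+O(\epsilon^{q-1})$ uniformly on $Y$. Applying (6) to it gives the last assertion. ∎

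We can now determine the generic exponents.

**Theorem 3.2.** *For generic feasible $D\in\mathcal D$ and all small $\epsilon\ge0$, the function $f$ has a unique minimizer $z_\epsilon$ on $\mathrm{cl}\,F_\epsilon(D)$. Either $\mathrm{val}(\mathrm P_\epsilon)=f_*$ and $z_\epsilon=z_0$ for all small $\epsilon$, or*
$$\mathrm{val}(\mathrm P_\epsilon)=f_*+c\epsilon^q+o(\epsilon^q),\qquad z_\epsilon=z_0+O(\epsilon^q),$$
*with $c<0$ and $q\in\{1/2,1\}$.*

*Proof.* The data satisfying the conclusion form a semi-algebraic set. So it suffices to treat the dense set of data given by Lemma 3.2. By that lemma and Lemma 3.3, it remains only to derive a contradiction from (1) when $q>1/2$ and $q\ne1$.

Take $\epsilon_k\downarrow0$, and let $\mu_k$ be the image of the measure $\nu$ of Lemma 3.4 under $v\mapsto w=v-y_{\epsilon_k}$. After passing to a subsequence, the number of atoms is constant and the atoms $w_k^i$ converge to limits $w^i$. Call an atom *near* if $w^i=0$ and *far* otherwise.

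By Lemma 3.4(ii), there is a linear functional $L$ on the polynomials vanishing at $0$ such that
$$\int p\,d\mu_k=L(p)+O(\epsilon_k^q),\tag{8}$$
uniformly for $p$ of bounded degree and bounded coefficients. Taking $p=|w|^2$ shows that the far atoms have bounded mass. Put
$$\chi_k(w):=\prod_{i\ \mathrm{far}}|w-w^i_k|^2\,|w-w^i|^2,\qquad a_k(l):=\int_{\mathrm{near}}|w|^l\,d\mu_k.$$
The polynomials $\chi_k$ have bounded degree and coefficients, and they vanish at the far atoms and at their limits. For large $k$, their values at the near atoms lie between two positive constants.

We claim that for every integer $l\ge1$,
$$a_k(l)\to0\quad\Longrightarrow\quad\int\chi_k\,w^\beta\,d\mu_k=O(\epsilon_k^q)\ \text{ for each }|\beta|\ge l.\tag{9}$$
Indeed, let $\chi$ be any fixed polynomial vanishing at the far limits. Both the near and the far contributions to $\int\chi w^\beta\,d\mu_k$ tend to zero, so $L(\chi w^\beta)=0$. In particular $L(\chi_kw^\beta)=0$ for every $k$, and (8) gives (9).

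We apply (9) three times. Since $a_k(2)$ is bounded and the near atoms tend to $0$, we have $a_k(4)\to0$. So $a_k(4)=O(\epsilon_k^q)$ by (9).

Next, $a_k(0)=O(1+\epsilon_k^{q-1})$ by Lemma 3.4(iii). The Cauchy–Schwarz inequality gives
$$a_k(2)^2\le a_k(0)\,a_k(4)=O(\epsilon_k^q+\epsilon_k^{2q-1}),$$
which tends to $0$ because $q>1/2$. So $a_k(2)=O(\epsilon_k^q)$ by (9).

In the same way, $a_k(1)^2\le a_k(0)\,a_k(2)\to0$. We conclude that
$$\int\chi_k\,w^\beta\,d\mu_k=O(\epsilon_k^q)\qquad\text{for every }\beta\ne0.\tag{10}$$
From now on we write $\epsilon=\epsilon_k$.

*Case $1/2<q<1$.* By Lemma 3.4(iii), and since the far mass is bounded, $\int\chi_k\,d\mu_k\ge\epsilon^{q-1}/C$. By (10), $\int\chi_k\psi\,d\mu_k=O(\epsilon^q)$. Hence some near atom $w$ satisfies $\psi(w)\le C\epsilon$.

Put $u:=y_\epsilon+w$ and $D':=T_wD+E(\epsilon,0)$. By Lemma 3.4(i), $h_j(x_\epsilon,u)\ge0$ for all $j$. For every $v\in Y$ with all $h_j(x_\epsilon,v)>0$,
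$$\varphi'(x_\epsilon,u,v)=\varphi(z_\epsilon,v)-\varphi(z_\epsilon,u)\ge-\epsilon+\epsilon=0.$$
Also $g_i'(x_\epsilon,u)=g_i(z_\epsilon)+\epsilon\ge0$. Thus $(x_\epsilon,u)\in K_0(D')$. For large $k$ we have $D'\in U$ and $|w|\le\delta$, so Lemma 3.2(ii) and (3) yield
$$V(D,\epsilon)=f'(x_\epsilon,u)\ge V_0(D')\ge f_*-C\epsilon.$$
This contradicts $q<1$.

*Case $q>1$.* The polynomial $w\mapsto\varphi(z_\epsilon,y_\epsilon+w)$ has bounded coefficients and no constant term. It is at most $-\epsilon$ at every atom. So (10) gives $\epsilon\,a_k(0)=O(\epsilon^q)$, and hence $a_k(0)\to0$. By Lemma 3.4(iv), the near atoms have $\nu_0$-mass $o(\epsilon^{q-1})$.

The moment $\int|v-y_\epsilon|^2\,d\nu_0$ is steady, and it tends to $0$ because $\nu_0(Y)\to0$. It is therefore $O(\epsilon^q)$, and so is the $\nu_0$-mass of the far atoms.

Altogether $\nu_0(Y)=o(\epsilon^{q-1})$. This contradicts $\nu_0(Y)=-\partial_\epsilon V\sim|c|q\,\epsilon^{q-1}$. ∎

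**Example 3.2** (all three cases occur). Let $X=[-1,1]^n$ and $Y=[-1,1]^m$. In each case, $D\in\mathcal D$ is any datum close to the one described, and the latter has $g_i=h_j=1$.

(a) Take $f=y_1$ and $\varphi=|v|^2-|y|^2$. For $D$, the map $a(z):=\nabla_v\varphi(z,y)$ is $C^1$-close to $2y$, and $\nabla_v^2\varphi$ dominates the identity matrix. Hence $F_0(D)=\{z\in\Omega:a(z)=0\}$ is nonempty, its points have small $y$, and $J\ge-|a|^2/2$.

Decreasing the coordinate $y_1$ of a minimizer by $t$ gives a point of $F_{Ct^2}(D)$ at which $f\le f_*-t/2$. So $q=1/2$ for generic such $D$. The same points show that the exponent in Theorem 3.1(ii) is optimal.

(b) Take $f=-y_1$ and $\varphi=\sum_i(v_i-y_i)$. For $D$, the gap $-J(z)$ lies between $\frac12\sum_i(y_i+1)$ and $2\sum_i(y_i+1)$. Hence $q=1$.

(c) With the same $\varphi$ and with $f=\sum_iy_i$, the value does not depend on $\epsilon$.

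**Remark 3.1** (semidefinite relaxations). Let $\Omega$ be a box, and append its defining inequalities to the $h_j$. Then $(\mathrm P_\epsilon)$ is the problem approximated in [1], where $J$ is replaced by polynomials $J_k\le J$.

For generic data satisfying the hypotheses of [1], every feasible point of the resulting programs is within $C\epsilon^{1/3}$ of $F_0(D)$, whatever $k$ is. By [1, Lemma 3.5], the running minima of their values converge to $\mathrm{val}(\mathrm P_\epsilon)$ for small $\epsilon>0$. So the limiting bias of the method is zero, or of exact order $\epsilon$ or $\sqrt\epsilon$, even when $J$ is discontinuous.

**Remark 3.2** (variational inequalities). The data with $\varphi=\langle\Phi(x,y),v-y\rangle$ form another subspace $\mathcal D_{\rm VI}$, which is invariant under $T_w$. Suppose that $Y$ is convex and each $h_j(x,\cdot)$ is concave on $Y$.

If $p$ is convex, the set $B'$ in Lemma 3.1 is convex, and $\langle\Phi(\bar z)+\nabla p(u),v-u\rangle\ge0$ on $B'$. The lemma therefore remains true with $p(v)-p(y)$ replaced by $\langle\nabla p(u),v-y\rangle$ in $\varphi'$, and then $D'\in\mathcal D_{\rm VI}$.

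The proofs of Theorem 3.1(i) and Lemma 3.3 use only convex $p$. So the cube-root bound and the bound $\mathrm{val}(\mathrm P_\epsilon)\ge f_*-C\sqrt\epsilon$ hold for generic feasible data in $\mathcal D_{\rm VI}$ with these convexity properties. The last example shows that the gap between $1/2$ and $1$ does not persist.

**Example 3.3.** Let $\alpha>2$ be rational, and put
$$\alpha':=\frac{\alpha}{\alpha-1},\qquad\lambda:=(\alpha-1)\alpha^{-\alpha'},\qquad A:=(2/\lambda)^{\alpha-1}.$$
Take $r=s=0$, $X=[-1,1]$ and $Y=\{v\in[0,1]^2:v_2\ge v_1^\alpha\}$. Consider any datum in $\mathcal D_{\rm VI}$ close to
$$\Phi=(x,1),\qquad f=x+4Ay_1+y_2.$$
Then $\Phi_2\in[1/2,2]$, and $\xi:=\Phi_1/\Phi_2$ is $C^1$-close to $x$. We use $(\xi,y)$ as coordinates and write $\xi_-:=\max(-\xi,0)$. Minimizing over $Y$ gives
$$-J=\Phi_2\cdot\big(\xi y_1+y_2+\lambda\xi_-^{\alpha'}\big).$$
The origin $z^0$ of these coordinates is feasible, and $f-f(z^0)\ge2Ay_1-2\xi_-$ on $\Omega$.

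On $F_\epsilon$ we have $\lambda\xi_-^{\alpha'}\le\xi_-y_1+2\epsilon$. Hence either $\xi_-\le Ay_1^{\alpha-1}\le Ay_1$, or $\lambda\xi_-^{\alpha'}\le4\epsilon$. It follows that $f_*=f(z^0)$ and $\mathrm{val}(\mathrm P_\epsilon)\ge f_*-C\epsilon^{1/\alpha'}$.

Conversely, the point with $y=0$ and $\xi=-(\epsilon/(2\lambda))^{1/\alpha'}$ lies in $F_\epsilon$, and there $f\le f_*-|\xi|/2$. Thus $q=1-1/\alpha$ on an open subset of $\mathcal D_{\rm VI}$. As $\alpha$ varies, this gives every rational number in $(1/2,1)$.

## 4. Conclusions

The exponents attached to a polynomial MPEC can be exponentially small in the dimension, but only for exceptional data. Generically, the feasible set satisfies an error bound with the optimal exponent $1/3$, which improves to $1/2$ away from the lower-level boundary. The exponent $q$ in the expansion of [1] takes only the values $1/2$ and $1$. The constants depend on the datum, and our proofs give no estimate for them.
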